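# REGULARIZATION OF CONSTRAINED LEAST SQUARES PROBLEMS WITHOUT A GAP IN THE SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the minimization of $\|f_2(x)\|$ subject to $f_1(x)=0$, understood in the least squares and minimum norm sense. The function $f=[f_1;f_2]$ and its Jacobian $J=[J_1;J_2]$ are given with a known accuracy $\delta$.

For linear problems in separable Hilbert spaces, we show that the solvable problems near a given one admit a regularization method if and only if $J_1^*$ or $J$ has closed range and a finite-dimensional null space. In infinite dimensions, if only a bound on the solution is known, the unavoidable limiting error is exactly half of that bound.

Next we consider classes of linear and nonlinear problems with bounded solutions and residuals, described by two variational source conditions. On all these classes at once, the worst-case error of any method is matched by a weighted Tikhonov method, up to a constant factor and a term of order $\delta$. Under a cone condition on the Jacobians, Gauss-Newton steps can replace the minimization.

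Finally, for linear problems, we find the optimal rates under Hölder source conditions of all orders, and all finite combinations of rates that one method can attain. In general, not knowing the two orders costs a power of $\delta$.

## 1. INTRODUCTION

A least squares problem with equality constraints has two Jacobians that can be ill conditioned: that of the constraints, $J_1$, and that of all the residuals, $J$. Eriksson and Gulliksson [7] treat exact rank deficiency by passing to the problem

$$\min_{x\in S_2}\|x-x_c\|,\qquad S_2=\operatorname*{argmin}_{x\in S_1}\|f_2(x)\|,\qquad S_1=\operatorname*{argmin}_x\|f_1(x)\|. \tag{1}$$

They analyze a truncated Gauss-Newton method and discuss two Tikhonov methods. Their larger aim is a regularized method for nearly every ill-conditioned problem. They expect that a gap in the singular values will be needed, and they leave the choice of the regularization parameter open.

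For linear problems without constraints, both matters are well understood. Tikhonov regularization converges without a gap, even when the operator is perturbed, and there are a posteriori rules that give optimal rates without knowing the smoothness of the solution [6], [17]. The noise level has to be known [2].

The linear form of (1) is known as constrained pseudoinversion; see [15], [5], and [19] for the method of weighting. Its regularization is studied in [8], [1], [18]. The convergence results known to us for perturbed operators use an additional hypothesis, typically a closed range condition such as Morozov's complementarity condition [16]. We know of no result showing that such a hypothesis is needed.

In this paper we show that constraints change the answer to both questions.

- A linear problem that is ill posed in only one of the two ways can be regularized. If both $J_1^*$ and $J$ are arbitrarily small on infinite-dimensional subspaces, then no method converges on all nearby solvable problems, although the noise level is known (Theorem 3.2).
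- Under the bounds and source conditions of Section 2.2, the choice of a method reduces to the choice of a sequence of weights in a Tikhonov functional. The reduction preserves worst-case errors up to a constant factor and a term of order $\delta$ (Theorem 4.2).
- For linear problems, the rate depends on the smoothness of the solution and on how close the problem is to having a Lagrange multiplier. We determine exactly which worst-case Hölder rates one method can attain on finitely many classes (Theorem 5.1). No method is order optimal on all of them.

The last two results hold in every dimension from two upwards, so they also apply to almost rank-deficient matrices of fixed size.

Several of our tools are borrowed. The diagonal argument of Section 3 is in the spirit of Vinokurov's connection between regularizability and Baire classes [20]. Variational source conditions come from [9], their multiplicative form from [10], and the observation that some source condition always holds from [13]. The selection step is Lepskii's principle [12], [14]. Comparing two different classes in order to limit adaptation is a known device in statistics [4]. Hardness results of another kind for bilevel problems are given in [3].

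**1.1. Outline of the paper.** Section 2 formulates the problems and the smoothness classes. In Section 3 we decide when linear problems can be regularized. Section 4 introduces the weighted Tikhonov method, compares it with arbitrary methods by means of small artificial problems, and gives a Gauss-Newton version. The rates are derived in Section 5, and Section 6 lists what remains open.

## 2. FORMULATING THE PROBLEMS

Throughout, $X,Y_1,Y_2$ are real separable Hilbert spaces of dimension at least two, $B$ is the closed unit ball of $X$, and $0<\delta\le1$. We take $x_c=0$ and write $|T|=(T^*T)^{1/2}$.

**2.1. Linear problems.** A linear problem is a map $f(x)=Jx-y$ with $J:X\to Y_1\times Y_2$ bounded. Every Gauss-Newton subproblem of (1) has this form. We set
$$\operatorname{dist}(f,\tilde f)=\|J-\tilde J\|+\|y-\tilde y\|.$$
The problem is *solvable* if (1) has a solution $\hat x$. With $\hat f_i=f_i(\hat x)$, the solution is characterized by

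$$J_1^*\hat f_1=0,\qquad g:=J_2^*\hat f_2\in\overline{\mathcal R(J_1^*)},\qquad \hat x\in\overline{\mathcal R(J^*)}. \tag{2}$$

A Lagrange multiplier exists when $g\in\mathcal R(J_1^*)$.

The data for $f$ are any linear $f^\delta$ with $\operatorname{dist}(f,f^\delta)\le\delta$. A *method* is an arbitrary map $R:(\delta,f^\delta)\mapsto x\in X$. For a set $\mathcal C$ of solvable problems, let
$$e_R(\delta,\mathcal C)=\sup\|R(\delta,f^\delta)-\hat x\|,$$
where the supremum is over all $f\in\mathcal C$ and all data for $f$. The method *converges at* $f$ if $e_R(\delta,\{f\})\to0$ as $\delta\to0$. The unavoidable limiting error on a set $\mathcal U$ of problems is
$$\omega(\mathcal U)=\inf_R\ \sup_{f\in\mathcal U\text{ solvable}}\ \limsup_{\delta\to0}e_R(\delta,\{f\}).$$

**2.2. Smoothness classes and nonlinear problems.** An *index function* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$. It satisfies

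$$\min\{1,c\}\varphi(\sigma)\le\varphi(c\sigma)\le\max\{1,c\}\varphi(\sigma),\qquad c\ge0. \tag{3}$$

Fix $\rho\in[0,1]$, where $\rho=0$ means that the constraints are consistent. For index functions $\varphi,\psi$, let $\mathcal L(\varphi,\psi)$ consist of the solvable linear problems with

$$\|\hat x\|\le1,\qquad\|\hat f_1\|\le\rho,\qquad\|\hat f_2\|\le1 \tag{4}$$

and, for all $h\ne0$,

$$|\langle\hat x,h\rangle|\le\|h\|\,\varphi\Big(\frac{\|Jh\|}{\|h\|}\Big),\qquad |\langle g,h\rangle|\le\|h\|\,\psi\Big(\frac{\|J_1h\|}{\|h\|}\Big). \tag{5}$$

Every solvable problem with (4) and $\|J\|\le1$ lies in such a class. Indeed, by (2) we may take
$$\varphi(\sigma)=\inf_w\big(\|\hat x-J^*w\|+\sigma\|w\|\big),\qquad\psi(\sigma)=\inf_\lambda\big(\|g+J_1^*\lambda\|+\sigma\|\lambda\|\big).$$
Thus $\psi$ measures how well multipliers of limited size can satisfy the KKT-condition.

A nonlinear problem is a map $f:D\to Y_1\times Y_2$ on a known set $D\subset B$. Its data are any $f^\delta$ such that $f^\delta-f$ is bounded by $\delta$ and has Lipschitz constant at most $\delta$ on $D$. The error $e_R$ is defined as before. For $x,\hat x\in D$ we write
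$$h=x-\hat x,\qquad\Delta_i=\|f_i(x)-\hat f_i\|,\qquad\Delta=\|f(x)-\hat f\|.$$
Fix $K\in[0,1)$. The class $\mathcal M(\varphi,\psi)$ consists of the problems having a point $\hat x\in D$ with (4) such that, for all other $x\in D$,

$$\begin{aligned}
\|f_1(x)\|^2-\|\hat f_1\|^2&\ge(1-K)\Delta_1^2,\\
\|f_2(x)\|^2-\|\hat f_2\|^2&\ge(1-K)\Delta_2^2-2\|h\|\psi(\Delta_1/\|h\|),\\
\|x\|^2-\|\hat x\|^2&\ge(1-K)\|h\|^2-2\|h\|\varphi(\Delta/\|h\|).
\end{aligned} \tag{6}$$

Read in order, these inequalities show that $\hat x$ is the unique solution of (1) on $D$. The constant $K$ plays the role of the largest of the three Rayleigh quotients in [7, Theorem 3.2]. Expanding the squares shows that $\mathcal L(\varphi,\psi)\subset\mathcal M(\varphi,\psi)$, with $D=B$.

## 3. THE NEED FOR A GAP

All problems in this section are linear. An operator $T$ has closed range exactly when the nonzero spectrum of $|T|$ stays away from zero. This is the Hilbert space form of a gap.

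**3.1. A method for problems with one gap.** Let $\alpha=\delta^{1/3}$ and $\beta=\delta^{1/9}$, and let $E$ be the spectral projection of $|J^\delta|$ for $[0,\beta]$. Consider

$$\min_{x\in X}\ \alpha^{-2}\|f_1^\delta(x)\|^2+\beta^{-2}\|f_2^\delta(x)\|^2+\|Ex\|^2. \tag{7}$$

**Theorem 3.1.** *The method (7) converges at every solvable problem that has a Lagrange multiplier or for which $J$ has closed range. In particular, it converges if $J_1$ has closed range.*

*Proof.* The quadratic part of (7) is
$$N(h)^2=\alpha^{-2}\|J_1^\delta h\|^2+\beta^{-2}\|J_2^\delta h\|^2+\|Eh\|^2\ge\beta^{-2}\|J^\delta h\|^2+\|Eh\|^2\ge\|h\|^2.$$
Hence there is a unique minimizer $x$. Put $h=x-\hat x$ and $N=N(h)$. The normal equations give
$$N^2=-\alpha^{-2}\langle f_1^\delta(\hat x),J_1^\delta h\rangle-\beta^{-2}\langle f_2^\delta(\hat x),J_2^\delta h\rangle-\langle E\hat x,h\rangle.$$
Here $J_1^{\delta*}f_1^\delta(\hat x)=O(\delta)$ and $J_2^{\delta*}f_2^\delta(\hat x)=g+O(\delta)$. Also $\|E\hat x\|\le\|\hat x-J^*w\|+(\beta+\delta)\|w\|$ for every $w$, so $E\hat x\to0$ by (2). Uniformly in the data, we obtain

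$$N^2\le o(1)N+\beta^{-2}|\langle g,h\rangle|. \tag{8}$$

If $g=J_1^*\lambda$, the last term is at most $\|\lambda\|(\alpha+\delta)\beta^{-2}N=o(1)N$. Thus $N\to0$.

Suppose instead that $J$ has closed range. By (2) and the open mapping theorem, for every $c>0$ we can write $g=J_1^*\lambda+J^*w$ with $\|w\|\le c$. Since $\|Jh\|\le2\beta N$, (8) gives $N\le o(1)+2c/\beta$. As $c$ is arbitrary, $\beta N\to0$. Therefore $J^\delta h\to0$ and $Jh\to0$, and the component of $h$ in $\mathcal N(J)^\perp$ tends to zero.

The remaining component $z$ is the projection of $x$ on $\mathcal N(J)$. We have $\|J^\delta z\|\le\delta\|z\|$, and $f^\delta(x)$ is bounded. Testing the normal equations with $z$ gives $\langle Ex,z\rangle=O(\delta/\alpha^2)\|z\|$. Moreover, $\|(I-E)z\|\le\delta\|z\|/\beta$ and $\|x\|=O(1/\beta)$. Hence
$$\|z\|^2=\langle x,z\rangle=O(\delta/\alpha^2)\|z\|,$$
and $z\to0$. □

**3.2. Problems that are ill posed in both ways.** The obstruction is that a very weak constraint cannot be told from an absent one, while the solution depends on which of the two it is.

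**Lemma 3.1.** *Let $c>0$, and let $\mathcal U$ be a family of problems $f^a$, indexed by the sequences with $0\le a_n\le c2^{-n}$, $n\ge1$. Assume that $\operatorname{dist}(f^a,f^{a'})\le\sup_n|a_n-a_n'|$. Assume also that $f^a$ has the solution $x_0$ if no entry of $a$ vanishes, and a solution at distance $t_m$ from $x_0$ if only $a_m$ vanishes. Then $\omega(\mathcal U)\ge\frac12\liminf t_m$.*

*Proof.* Let $R$ have limiting error less than $r$ at every solvable problem in $\mathcal U$. Start with $a_n=c2^{-n}$, $m_0=0$ and $\delta_0=c$.

At step $k$, choose $m_k>m_{k-1}$ with $c2^{-m_k}\le\delta_{k-1}$. Set $a_{m_k}=0$, and call the resulting problem $f^{(k)}$. Choose $0<\delta_k\le c2^{-m_k}$ so that $R(\delta_k,f^{(k)})$ is within $r$ of the solution of $f^{(k)}$. Then reset $a_{m_k}=\delta_k$.

The final sequence is positive, so its problem $f$ has the solution $x_0$. It differs from the sequence of $f^{(k)}$ only at the positions $m_l$ with $l\ge k$, and there by at most $\delta_k$. Thus $f^{(k)}$ is a valid datum for $f$ at level $\delta_k$, and $\delta_k\to0$. The error for this datum is at least $t_{m_k}-r$. Hence $r\ge\liminf t_m-r$. □

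Recall that an operator is *upper semi-Fredholm* if it has closed range and a finite-dimensional null space. Equivalently, it is bounded below on a closed subspace of finite codimension.

**Theorem 3.2.** *Let $f$ be a linear problem.*

(a) *If $J_1^*$ or $J$ is upper semi-Fredholm, then (7) converges at every solvable problem in some neighborhood of $f$.*

(b) *Otherwise $\omega(\mathcal U)=\infty$ for every neighborhood $\mathcal U$ of $f$. In particular, no method converges at all solvable problems in $\mathcal U$.*

*Proof.* A lower bound on a subspace survives small perturbations, and $J_1$ has closed range if $J_1^*$ has. So (a) follows from Theorem 3.1.

For (b), let $c>0$. The spectral subspaces $X'$ of $|J|$ and $Y'$ of $|J_1^*|$ for $[0,c]$ are infinite-dimensional. Replace $J$ by $J(I-\mathcal P_{X'})$, and then $J_1$ by $(I-\mathcal P_{Y'})J_1$, where $\mathcal P$ denotes orthogonal projection. Now $JX'=0$ and $\mathcal R(J_1)\perp Y'$.

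Split $Y'\cap y_1^\perp$ into two orthogonal infinite-dimensional closed subspaces. Add $cV$ to $J_1$, where $V$ vanishes on $X'$ and maps $X'^\perp$ isometrically into the first subspace. Then $J_1$ is bounded below on $X'^\perp$, and $\|J_1x-y_1\|$ has a unique minimizer $x_0$ there. Change $y_2$ by at most $c$ so that $r=y_2-J_2x_0\ne0$.

Let $(e_n)$ be an orthonormal basis of $X'$, and let $(u_n)$ be orthonormal in the second subspace. Define
$$f_1^a(x)=J_1x-y_1+\sum_na_n\langle x,e_n\rangle u_n,\qquad f_2^a(x)=J_2x-y_2+\frac{r}{\|r\|}\sum_nc2^{-n}\langle x,e_n\rangle .$$
For $0\le a_n\le c2^{-n}$, these problems lie within $6c$ of the original one, and hence in $\mathcal U$ if $c$ is small. By orthogonality,
$$\|f_1^a(x)\|^2=\|J_1x-y_1\|^2+\sum_na_n^2\langle x,e_n\rangle^2 .$$
If no $a_n$ vanishes, the solution is therefore $x_0$. If only $a_m$ vanishes, then $S_1=x_0+\mathbb Re_m$. The only zero of $f_2^a$ on this line is $x_0+t_me_m$, where $t_m=2^m\|r\|/c$. Lemma 3.1 completes the proof. □

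Case (b) holds whenever $J$ is compact and $X$ and $Y_1$ are infinite-dimensional. In the problems used above, $S_2$ is a single point. The failure is therefore not caused by the minimum norm selection.

**3.3. The effect of a bound on the solution.** The solutions in the last proof grow without bound. Excluding such growth makes the error finite, but does not restore convergence.

**Theorem 3.3.** *Let $X,Y_1,Y_2$ be infinite-dimensional, and let $\mathcal B$ be the set of solvable linear problems with $\|\hat x\|\le1$. Then $\omega(\mathcal B)=1/2$. The same holds for the subset with $J$ compact.*

*Proof.* Identify the spaces with $\ell^2$, and take
$$f_1^a(x)=(a_nx_n)_n,\qquad f_2^a(x)=(2^{-n}(x_n-1))_n .$$
The problems used in the proof of Lemma 3.1 have the solutions $0$ and $e_m$, so they lie in $\mathcal B$. That proof gives the lower bound.

For the upper bound, let $x$ minimize $\delta^{-1/2}\|f_1^\delta\|^2+\|f_2^\delta\|^2$ on $B$. Comparison with $\hat x$ gives
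$$\delta^{-1/2}\|J_1(x-\hat x)\|^2+\|f_2(x)\|^2\le\|\hat f_2\|^2+O(\delta^{1/2}).$$
As $\delta\to0$, every weak limit point of $x$ lies in $S_2=\hat x+\mathcal N(J)$. Hence $\langle x,\hat x\rangle\to\|\hat x\|^2$. The method that returns $x/2$ satisfies
$$\|x/2-\hat x\|^2=\|x\|^2/4-\langle x,\hat x\rangle+\|\hat x\|^2\le1/4+o(1).\qquad\square$$

## 4. TIKHONOV REGULARIZATION

Since no method serves all problems, we ask which combinations of errors are possible on the classes of Section 2.2. The constants $\rho$ and $K$ are regarded as known.

**4.1. An error estimate.** We use the functional

$$\Phi(x)=\alpha^{-2}\|f_1^\delta(x)\|^2+\beta^{-2}\|f_2^\delta(x)\|^2+\|x\|^2. \tag{9}$$

It is convenient to express the weights through a target error $\varepsilon\in[\delta,1]$ and a tolerance $\eta\in[\delta,1]$ for the KKT-condition:

$$\alpha=\max\{\delta/\varepsilon,\sqrt{\rho\delta/\varepsilon}\},\qquad\beta=\sqrt{\eta/\varepsilon}. \tag{10}$$

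Then $\alpha\le\min\{1,\beta\}$, and

$$\max\{\delta/\alpha,\ \delta/\beta,\ \rho\delta/\alpha^2,\ \delta/\beta^2\}\le\varepsilon. \tag{11}$$

We call $(\varepsilon,\eta)$ *admissible* for $(\varphi,\psi)$ if

$$\psi(\alpha)\le\eta\qquad\text{and}\qquad\varphi(\beta)\le\varepsilon. \tag{12}$$

The first inequality bounds $\eta$ from below, and the second bounds it from above.

**Lemma 4.1.** *Let $f\in\mathcal M(\varphi,\psi)$, and let $(\varepsilon,\eta)$ be admissible. If $x\in D$ and $\Phi(x)\le\inf_D\Phi+\varepsilon^2$, then $\|x-\hat x\|\le C\varepsilon$, where $C=13/(1-K)$.*

*Proof.* Write $d_i=f_i^\delta-f_i$. Replacing $f_i$ by $f_i^\delta$ changes $\|f_i(x)\|^2-\|f_i(\hat x)\|^2$ by
$$2\langle f_i(x)-\hat f_i,d_i(x)\rangle+2\langle\hat f_i,d_i(x)-d_i(\hat x)\rangle+\|d_i(x)\|^2-\|d_i(\hat x)\|^2.$$
This is at least $-2\delta\Delta_i-2\delta\|\hat f_i\|\|h\|-\delta^2$. Put $N^2=\Delta_1^2/\alpha^2+\Delta_2^2/\beta^2+\|h\|^2$. By (11), the two weighted changes add up to at least $-8\varepsilon N-2\varepsilon^2$.

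From (3), (12) and $\alpha\le\beta$ we get
$$\|h\|\psi(\Delta_1/\|h\|)\le\psi(\alpha)N\le\varepsilon\beta^2N,\qquad\|h\|\varphi(\Delta/\|h\|)\le\varphi(\beta)N\le\varepsilon N.$$
Adding the inequalities (6) with the weights in (9) now gives
$$\varepsilon^2\ge\Phi(x)-\Phi(\hat x)\ge(1-K)N^2-12\varepsilon N-2\varepsilon^2.$$
Hence $N\le C\varepsilon$. □

**4.2. The choice of parameters.** Let $n=\lfloor\log_2(1/\delta)\rfloor$ and $\varepsilon_j=2^{-j}$, and let $\alpha_j$ be the corresponding weight in (10). A *schedule* is a vector $\boldsymbol\eta=(\eta_1,\dots,\eta_n)\in[\delta,1]^n$. It defines the following method $T_{\boldsymbol\eta}$.

1. Put $x_0=0$. For $j=1,\dots,n$, let $x_j$ minimize (9) on $D$ to within $\varepsilon_j^2$, with the weights given by $(\varepsilon_j,\eta_j)$.
2. Return $x_k$, where $k\le n$ is the largest index such that $\|x_j-x_{j-1}\|\le3C\varepsilon_j$ for all $1\le j\le k$.

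Let $m\in\{0,\dots,n\}$ be the largest index such that $(\varepsilon_j,\eta_j)$ is admissible for all $1\le j\le m$, and set $E_{\boldsymbol\eta}(\varphi,\psi)=\varepsilon_m$.

**Theorem 4.1.** *For every schedule and all index functions,*
$$e_{T_{\boldsymbol\eta}}(\delta,\mathcal M(\varphi,\psi))\le4C\,E_{\boldsymbol\eta}(\varphi,\psi).$$

*Proof.* By (4) and Lemma 4.1, $\|x_j-\hat x\|\le C\varepsilon_j$ for $0\le j\le m$. Therefore $k\ge m$, and
$$\|x_k-\hat x\|\le C\varepsilon_m+3C\sum_{j>m}\varepsilon_j\le4C\varepsilon_m.\qquad\square$$

**4.3. Artificial problems.** Lower bounds will come from pairs $f,\tilde f$ of linear problems at distance at most $\delta$. In each pair, $f$ has $g=0$ and $\tilde f$ has the solution $0$. Thus each problem satisfies one of the two conditions (5) trivially.

We need one building block. Given $\varepsilon\in[\delta,1]$, take $\alpha$ from (10) and put $\tilde\ell(\xi)=(\alpha\xi,-\rho)$ for $\xi\in\mathbb R$. If $\alpha=\delta/\varepsilon$, put
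$$\ell(\xi)=(\alpha\xi-\delta/2,\,-\rho).$$
Otherwise $\alpha^2=\rho\delta/\varepsilon$, and we put
$$\ell(\xi)=(\alpha\xi,\,v\xi-\rho),$$
where $v\in[0,\delta]$ solves $v\rho/(\alpha^2+v^2)=\varepsilon/2$. Such a $v$ exists because $\delta\le\alpha$.

In both cases, $\ell$ and $\tilde\ell$ are at distance at most $\delta$. Their norms are minimized at $\varepsilon/2$ and $0$, respectively, with minima at most $\rho$. The slope of $\ell$ has length between $\alpha$ and $2\alpha$.

Let $e_1,e_2\in X$ be orthonormal, write $\xi_i=\langle x,e_i\rangle$, and regard $\mathbb R^2$ as a subspace of each $Y_i$. In the following pairs, $\tilde f$ is obtained from $f$ by replacing $\ell$ with $\tilde\ell$.

**Pair I.** Take $f_1=\ell(\xi_1)$ and $f_2=(\beta(\xi_1-\varepsilon/2),0)$, with $\beta>0$. The solution of $f$ is $\varepsilon e_1/2$. For $\tilde f$ we have $\tilde g=-\beta^2\varepsilon e_1/2$.

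**Pair II.** Take $f_1=0$ and $f_2=\ell(\xi_1)$, where the block is built with $1$ in place of $\rho$. Its slope has length at least $\sqrt{\delta/\varepsilon}$. The solution of $f$ is $\varepsilon e_1/2$, and $\tilde g=0$.

**Pair III.** Take $f_1=\ell(\xi_1)$ and $f_2=\frac12(\xi_1-\varepsilon/2,\ \xi_1-\beta\xi_2)$, with $\beta>0$. The solution of $f$ is $\frac\varepsilon2(e_1+e_2/\beta)$, and $\tilde g=-\varepsilon e_1/8$.

In each pair, $\tilde f$ is a valid datum for both problems. The two errors of any method therefore add up to at least the norm of the solution of $f$.

**4.4. Comparison with arbitrary methods.** We can now show that the functions $E_{\boldsymbol\eta}$ describe everything that a method can achieve on these classes.

**Theorem 4.2.** *For every method $R$ and every $\delta\in(0,1]$, there is a schedule $\boldsymbol\eta$ such that, for all index functions $\varphi,\psi$,*
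$$E_{\boldsymbol\eta}(\varphi,\psi)\le8\max\{e_R(\delta,\mathcal L(\varphi,\psi)),\delta\}.$$
*Consequently, for all $\varphi,\psi$,*
$$e_{T_{\boldsymbol\eta}}(\delta,\mathcal M(\varphi,\psi))\le\frac{416}{1-K}\max\{e_R(\delta,\mathcal L(\varphi,\psi)),\delta\}.$$

*Proof.* Let $\mathcal F_j$ be the set of all $(\varphi,\psi)$ with $e_R(\delta,\mathcal L(\varphi,\psi))<\varepsilon_j/4$. Define
$$\eta_j=\sup\big(\{\delta\}\cup\{\psi(\alpha_j):(\varphi,\psi)\in\mathcal F_j\}\big).$$
We claim that $(\varepsilon_j,\eta_j)$ is admissible for every $(\varphi,\psi)\in\mathcal F_j$. The first inequality in (12) holds by definition. Suppose that the second fails.

If $\eta_j=\delta$, then $\varphi(\sqrt{\delta/\varepsilon_j})>\varepsilon_j$. Take Pair II with $\varepsilon=\varepsilon_j$. By (3),
$$\|h\|\varphi(\|Jh\|/\|h\|)\ge\varphi\big(\sqrt{\delta/\varepsilon_j}\big)|\langle h,e_1\rangle|\ge|\langle\hat x,h\rangle|.$$
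Both problems then belong to $\mathcal L(\varphi,\psi)$. One of the two errors is at least $\varepsilon_j/4$, a contradiction.

If $\eta_j>\delta$, then continuity of $\varphi$ gives some $(\tilde\varphi,\tilde\psi)\in\mathcal F_j$ for which $\beta=(\tilde\psi(\alpha_j)/\varepsilon_j)^{1/2}$ satisfies $\varphi(\beta)>\varepsilon_j$. Take Pair I with this $\beta$ and $\varepsilon=\varepsilon_j$. As above, $f\in\mathcal L(\varphi,\psi)$. For $\tilde f$, the second residual has norm $\beta\varepsilon_j/2\le1$, and
$$\|h\|\tilde\psi(\|\tilde J_1h\|/\|h\|)\ge\tilde\psi(\alpha_j)|\langle h,e_1\rangle|\ge|\langle\tilde g,h\rangle|.$$
So $\tilde f\in\mathcal L(\tilde\varphi,\tilde\psi)$. The two errors add up to at least $\varepsilon_j/2$, again a contradiction. This proves the claim.

Now let $E_{\boldsymbol\eta}(\varphi,\psi)=\varepsilon_m$. If $m=n$, then $\varepsilon_m<2\delta$. Otherwise $(\varphi,\psi)\notin\mathcal F_{m+1}$ by the claim, so the error of $R$ is at least $\varepsilon_m/8$. The last assertion follows from Theorem 4.1. □

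**Corollary 4.1.** *If either $\varphi$ or $\psi$ is known, there is a schedule, independent of the other function, whose error on $\mathcal M(\varphi,\psi)$ is at most*
$$\frac{416}{1-K}\max\{\inf_Re_R(\delta,\mathcal L(\varphi,\psi)),\delta\}.$$

*Proof.* If $\psi$ is known, take $\eta_j=\max\{\delta,\psi(\alpha_j)\}$. If $\varphi$ is known, take the largest $\eta_j\in[\delta,1]$ with $\varphi(\sqrt{\eta_j/\varepsilon_j})\le\varepsilon_j$, or $\delta$ if there is none. Either choice is admissible whenever some choice is. It therefore minimizes $E_{\boldsymbol\eta}(\varphi,\psi)$, and Theorems 4.1 and 4.2 apply. □

**4.5. A Gauss-Newton method.** For nonlinear $f$, the functional (9) need not be convex. We show that Gauss-Newton steps suffice under a condition of a classical type; compare [11].

Let $D$ be closed and convex, and let $f$ and $f^\delta$ be continuously differentiable, with $\|J(x)\|\le1$ and $\|J^\delta(x)-J(x)\|\le\delta$ on $D$. Let $\hat x\in D$ satisfy (4), and let (5) and $\hat J_1^*\hat f_1=0$ hold for the Jacobian $\hat J=J(\hat x)$. Assume, with $\kappa=1/40$, that

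$$\|(J_1(x)-\hat J_1)p\|\le\kappa\Delta_1\|\hat J_1p\|,\qquad\|(J(x)-\hat J)p\|\le\kappa\Delta\|\hat Jp\| \tag{13}$$

for all $x\in D$ and $p\in X$. Put $G(x)=[f_1(x)/\alpha;\,f_2(x)/\beta;\,x]$, and define $G^\delta$ likewise from $f^\delta$. The step is

$$x_+=\operatorname*{argmin}_{z\in D}\|G^\delta(x)+M(z-x)\|,\qquad M=(G^\delta)'(x). \tag{14}$$

**Theorem 4.3.** *Under these assumptions, compute each $x_j$, $j\ge1$, in Section 4.2 by $\lceil\log_2(4/\delta)\rceil$ steps (14) from any point of $D$, and use $C=45$. Then the returned point is within $180\,E_{\boldsymbol\eta}(\varphi,\psi)$ of $\hat x$.*

*Proof.* Let $(\varepsilon,\eta)$ be admissible, with $\varepsilon\le1/2$. Put $\hat G=G(\hat x)$, $N(p)=\|G'(\hat x)p\|$ and $N=N(x-\hat x)$. For $u=[u_1;u_2]$ we have
$$\alpha^{-2}\|u_1\|^2+\beta^{-2}\|u_2\|^2=(\alpha^{-2}-\beta^{-2})\|u_1\|^2+\beta^{-2}\|u\|^2.$$
Together with (13) and $\Delta\le2$, this gives $\|(G'(x)-G'(\hat x))p\|\le2\kappa N(p)$. Integrating along the segment from $\hat x$ to $x$ and using (11), we get $\max\{\Delta_1/\alpha,\Delta/\beta\}\le(1+2\kappa)N$ and
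$$G^\delta(x)+M(\hat x-x)=\hat G+r,\qquad\|r\|\le4\kappa N+3\varepsilon.$$
Also $N(p)\le\|Mp\|+2\kappa N(p)+\varepsilon\|p\|$ and $\|p\|\le\|Mp\|$. Hence $N(p)\le2\|Mp\|$.

Split $M$ into $G'(\hat x)$, $G'(x)-G'(\hat x)$ and $M-G'(x)$. Estimate the first part by (5) and (12), the second by (13), and the third by (11). This gives
$$|\langle\hat G,Mp\rangle|\le(2\varepsilon+3\kappa N+2\varepsilon)N(p).$$
For $p=x_+-\hat x$, optimality in (14) implies $\|Mp\|^2\le-\langle\hat G+r,Mp\rangle$. Therefore $\|Mp\|\le11\varepsilon+10\kappa N$, and
$$N(x_+-\hat x)\le22\varepsilon+N/2.$$
Initially $N\le4/\alpha\le4\varepsilon/\delta$. After the stated number of steps the error is at most $45\varepsilon$, and the proof of Theorem 4.1 applies. □

## 5. CONVERGENCE RATES

We return to linear problems and take $\rho\in\{0,1\}$. For $s,t>0$, let $\mathcal H(s,t)$ consist of the solvable problems with (4), $\|J\|\le1$ and
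$$\hat x=|J|^sw,\qquad g=|J_1|^tv,\qquad\|w\|\le1,\quad\|v\|\le1.$$
The classes shrink as $s$ and $t$ grow. The case $t=1$ means that there is a multiplier of norm at most one. With $\tau=t/(1+\rho)$, define

$$\frac1{\theta^*(s,t)}=\max\Big\{1+\frac{1+2/s}{\tau},\ \ 1+\frac2s,\ \ \Big(1+\frac1s\Big)\Big(1+\frac1\tau\Big)\Big\}. \tag{15}$$

The three terms correspond to the three pairs of Section 4.3. The first is the largest when $\tau\le1$.

**5.1. A stability estimate.** We write $\lesssim$ for an inequality whose constant depends only on the exponents. We use the interpolation inequality $\|A^qz\|\le\|Az\|^q\|z\|^{1-q}$ for $A\ge0$ and $0\le q\le1$. We also use the standard bound

$$\big\||T|^q-|\tilde T|^q\big\|\lesssim\|T-\tilde T\|,\qquad q>1,\quad\|T\|,\|\tilde T\|\le1. \tag{16}$$

To verify (16), multiply $|\sigma|^q$ by a smooth cutoff equal to one on $[-1,1]$. The Fourier transform of the product is $O(|\zeta|^{-1-q})$, so it has a finite first moment. Now apply Fourier inversion and $\|e^{i\zeta S}-e^{i\zeta\tilde S}\|\le|\zeta|\|S-\tilde S\|$ to $S=\begin{bmatrix}0&T^*\\T&0\end{bmatrix}$ and its counterpart $\tilde S$.

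**Lemma 5.1.** *Let $f,\tilde f\in\mathcal H(s,t)$ have solutions $\hat x,\tilde x$, and let $\operatorname{dist}(f,\tilde f)\le2\delta$. Then $\|\tilde x-\hat x\|\lesssim\delta^{\theta^*(s,t)}$.*

*Proof.* Put $h=\tilde x-\hat x$, $\varepsilon=\|h\|$ and $b=\|Jh\|+\delta$. We may assume $\varepsilon\ge\delta$. From $J_ih=\tilde f_i(\tilde x)-f_i(\hat x)+O(\delta)$ and (2) we get

$$J_1^*J_1h=O(\delta),\qquad J_2^*J_2h=\tilde g-g+O(\delta). \tag{17}$$

If $\rho=0$, then also $J_1h=O(\delta)$. So $A=|J_1|^{1+\rho}$ satisfies $\|Ah\|\lesssim\delta$ and $g=A^\tau v$. By symmetry the same holds with tildes. Moreover, (17) gives
$$b^2\lesssim\delta\varepsilon+|\langle\tilde g-g,h\rangle|.$$

If $\tau\le1$, interpolation bounds $|\langle g,h\rangle|$ and $|\langle\tilde g,h\rangle|$ by a multiple of $\delta^\tau\varepsilon^{1-\tau}$. If $\tau>1$, then (16) gives $\tilde g-g=u+O(\delta)$ with $u=A^\tau(\tilde v-v)$, and $\|u\|\lesssim b$ by (17). Interpolation then gives
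$$|\langle u,h\rangle|\le\|A^{\tau-1}(\tilde v-v)\|\,\|Ah\|\lesssim b^{1-1/\tau}\delta.$$
In either case,

$$b^2\lesssim\max\{\delta^\tau\varepsilon^{1-\tau},\ \delta\varepsilon,\ \delta^{2\tau/(\tau+1)}\}. \tag{18}$$

Next we show that $\varepsilon^{1+1/s}\lesssim b$. For $s\le1$, this follows from $\varepsilon^2=\langle\tilde x-\hat x,h\rangle\lesssim b^s\varepsilon^{1-s}$. For $s>1$, (16) gives $h=z+O(\delta)$ with $z=|J|^s(\tilde w-w)$, and
$$\|z\|\lesssim\|Jz\|^{s/(s+1)}\lesssim b^{s/(s+1)}.$$
Inserting $\varepsilon^{2+2/s}\lesssim b^2$ in (18), we obtain $\varepsilon^q\lesssim\delta$ for one of the three numbers $q$ in (15). □

**5.2. The attainable rates.** The condition in the next theorem combines the order $s$ of one class with the order $t$ of another.

**Theorem 5.1.** *Let $(s_i,t_i)$, $i=1,\dots,k$, be pairs of positive numbers, and let $\theta_i>0$. There is a method $R$ with*
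$$e_R(\delta,\mathcal H(s_i,t_i))=O(\delta^{\theta_i}),\qquad i=1,\dots,k,$$
*if and only if*

$$\min\{\theta_i,\theta_j\}\le\theta^*(s_i,t_j)\qquad\text{for all }i,j. \tag{19}$$

*In particular, the optimal exponent on the single class $\mathcal H(s,t)$ is $\theta^*(s,t)$.*

*Proof.* Assume (19), and number the classes so that $\theta_1\ge\dots\ge\theta_k$. Find the first class that contains a problem within $\delta$ of the data, and return the solution of such a problem. If the true problem lies in class $i$, the selected class has an index $j\le i$. Both problems lie in $\mathcal H(s,t)$, where $s=\min\{s_i,s_j\}$ and $t=\min\{t_i,t_j\}$. By (19), $\theta^*(s,t)\ge\theta_i$. Lemma 5.1 gives the rate.

For the converse, put $s=s_i$ and $t=t_j$, and let $\delta$ be small. For each term $q$ in (15), we choose a pair from Section 4.3 with $f\in\mathcal H(s_i,t_i)$, $\tilde f\in\mathcal H(s_j,t_j)$ and $\|\hat x\|\gtrsim\delta^{1/q}$. This implies (19). The norm bounds hold for small $\delta$, so only the condition on $\hat x$ for $f$ and the condition on $\tilde g$ for $\tilde f$ need checking. Note that $\alpha^t=(\delta/\varepsilon)^\tau$ in (10).

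For the first term, take Pair I with $\varepsilon=\delta^{1/q}$ and $\beta=\varepsilon^{1/s}$. The nonzero singular value of $J$ is at least $\beta$, and $\alpha^t=\beta^2\varepsilon\ge\|\tilde g\|$.

For the second term, take Pair II with $\varepsilon=\delta^{1/q}$. The nonzero singular value of $J$ is at least $\sqrt{\delta/\varepsilon}=\varepsilon^{1/s}$.

For the third term, take Pair III with $\varepsilon=\delta^{\tau/(\tau+1)}$, so that $\alpha^t=\varepsilon\ge\|\tilde g\|$. Define $\beta$ by $\varepsilon/\beta=(\beta/4)^s$. On the span of $e_1,e_2$, the matrix $J^*J$ has determinant at least $\beta^2/16$ and trace at most one. Both singular values are therefore at least $\beta/4$, while $\|\hat x\|\le\varepsilon/\beta=(\beta/4)^s$. Finally,
$$\|\hat x\|\ge\varepsilon/(2\beta)\gtrsim\varepsilon^{s/(s+1)}=\delta^{1/q}.\qquad\square$$

**Corollary 5.1.** *Let finitely many pairs $(s_i,t_i)\in(0,1]^2$ be given. One method is order optimal on all the classes $\mathcal H(s_i,t_i)$ if and only if the pairs are totally ordered componentwise.*

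*Proof.* On $(0,1]^2$, the function $\theta^*$ is strictly increasing in each variable. Take $\theta_i=\theta^*(s_i,t_i)$. Then (19) holds for comparable pairs, and it fails when $s_i<s_j$ and $t_i>t_j$. □

When all $s_i,t_i\le1$, every combination (19) is also attained by the Tikhonov method. In this range,
$$\mathcal H(s,t)\subset\mathcal L(\min\{\sigma^s,1\},\min\{\sigma^t,1\}),$$
and (12) reads $\alpha^t\le\eta\le\varepsilon^{1+2/s}$. Let $\eta_l$ be the largest of the numbers $\alpha_l^{t_i}$ with $\delta^{\theta_i}\le\varepsilon_l$, or $\delta$ if there is none. By (19), this choice is admissible for each such $i$. Hence $E_{\boldsymbol\eta}\le2\delta^{\theta_i}$ on class $i$.

**5.3. Examples.** On $\mathcal H(1,1)$, the optimal rate is $\delta^{1/4}$ for consistent constraints and $\delta^{1/7}$ otherwise. In the consistent case it is attained by (9) with $\alpha=\delta^{3/4}$ and $\beta=\delta^{1/4}$.

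The two methods in [7] balance the levels differently. The weighted method [7, (49)] has $\alpha=\mu^2$ and $\beta=\mu$. For the scalar problem $f_1=\mu^2x$, $f_2=\mu(x-1)$, it returns $1/3$.

Now apply the regularized augmented system [7, (52)] to $f_1=\mu x$, $f_2=\sqrt\mu\,(x-1)$. After elimination of the residual variable and division by $\mu^2$, its functional tends to $2x^2+\lambda^2+(\lambda+1-x)^2$ as $\mu\to0$. The computed $x$ therefore tends to $1/5$.

For small $\mu$, both problems lie in $\mathcal H(1,1)$ and have the solution $0$. So neither method converges uniformly on this class with an a priori choice $\mu(\delta)\to0$.

To see the cost of adaptation, take $\rho=0$. The classes $\mathcal H(1/2,1)$ and $\mathcal H(1,3/5)$ each have the optimal rate $\delta^{1/6}$. The best rate that one method can guarantee on both is $\delta^{3/28}$. This loss does not require a perturbed Jacobian, because the two problems in Pair I then share the same $J$. A direct sum over $\delta=2^{-k}$ gives one compact, exactly known $J$ for which the loss occurs.

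## 6. CONCLUSIONS AND FUTURE WORK

For linear problems in Hilbert space, Theorem 3.2 gives a precise form to the expectation in [7] that a gap is needed. A gap in either $J_1$ or $J$ is enough for convergence. Near a problem that is ill posed in both ways, in the sense of that theorem, further prior information is required.

On the classes of Section 2.2, the weighted Tikhonov functional loses no more than a constant factor and a term of order $\delta$ against any method. The target error can be selected from the data, but no schedule is best for all classes. Knowledge of either index function is enough to choose an order optimal one.

Some questions remain. We have not shown how to minimize (9) efficiently for nonlinear problems that violate (13). When an order exceeds one, the method in Theorem 5.1 is an abstract selection, and a practical replacement would be valuable. We have not optimized the constants or tested the methods numerically. Problems with more than two residual levels have not been treated.

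## REFERENCES

1. E. V. Arkharov and R. A. Shafiev, *Regularization methods for the constrained pseudoinversion problem with inaccurate data*, Zh. Vychisl. Mat. Mat. Fiz. **43** (2003), 347–353.
2. A. B. Bakushinskii, *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys. **24** (1984), no. 4, 181–182.
3. J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372.
4. T. T. Cai and M. G. Low, *On adaptive estimation of linear functionals*, Ann. Statist. **33** (2005), 2311–2343.
5. L. Eldén, *A weighted pseudoinverse, generalized singular values, and constrained least squares problems*, BIT **22** (1982), 487–502.
6. H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of inverse problems*, Kluwer, 1996.
7. J. Eriksson and M. E. Gulliksson, *Local results for the Gauss-Newton method on constrained rank-deficient nonlinear least squares*, Math. Comp. **73** (2004), 1865–1883.
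8. C. W. Groetsch, *Regularization with linear equality constraints*, Inverse Problems, Lecture Notes in Math. 1225, Springer, 1986, pp. 168–181.
9. B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer, *A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators*, Inverse Problems **23** (2007), 987–1010.
10. B. Kaltenbacher and B. Hofmann, *Convergence rates for the iteratively regularized Gauss-Newton method in Banach spaces*, Inverse Problems **26** (2010), 035007.
11. B. Kaltenbacher, A. Neubauer, and O. Scherzer, *Iterative regularization methods for nonlinear ill-posed problems*, de Gruyter, 2008.
12. O. V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990), 454–466.
13. P. Mathé and B. Hofmann, *How general are general source conditions?*, Inverse Problems **24** (2008), 015009.
14. P. Mathé and S. V. Pereverzev, *Geometry of linear ill-posed problems in variable Hilbert scales*, Inverse Problems **19** (2003), 789–803.
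15. N. Minamide and K. Nakamura, *A restricted pseudoinverse and its application to constrained minima*, SIAM J. Appl. Math. **19** (1970), 167–177.
16. V. A. Morozov, *Methods for solving incorrectly posed problems*, Springer, 1984.
17. A. N. Tikhonov, A. V. Goncharsky, V. V. Stepanov, and A. G. Yagola, *Numerical methods for the solution of ill-posed problems*, Kluwer, 1995.
18. V. E. Uvarov and R. A. Shafiev, *An iterative regularization method for the 2-constrained pseudoinversion of an operator equation*, Zh. Vychisl. Mat. Mat. Fiz. **46** (2006), 1735–1743.
19. C. Van Loan, *On the method of weighting for equality-constrained least-squares problems*, SIAM J. Numer. Anal. **22** (1985), 851–864.
20. V. A. Vinokurov, *On the concept of regularizability of discontinuous mappings*, Zh. Vychisl. Mat. Mat. Fiz. **11** (1971), 1097–1112.
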